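# EFFICIENT AND ADAPTIVE ESTIMATION OF THE WHOLE DENSITY IN TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

In positron emission tomography, a density $f$ on $\mathbb R^N$ is recovered from $n$ random hyperplanes whose law is given by the Radon transform of $f$. For densities with an exponentially decreasing Fourier transform, Cavalier (2000) found the exact minimax risk at one fixed point. We prove his theorem near every density and under the weakest possible form of its side condition, and we extend it to the $L_p(\mathbb R^N)$ risks. We obtain the exact constant for $2N\le p\le\infty$. For $1\le p<2N$ we obtain the exact rate, which is polynomially slower. For $p>2N$ the exact constant is attained without knowing the smoothness. At a fixed point this is impossible.

*AMS subject classifications.* 44A12, 62G07, 62C20.
*Key words and phrases.* Radon transform, exact minimax constants, $L_p$ risk, adaptation.

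## 1. Introduction

In emission tomography each observation is a hyperplane, with uniformly distributed orientation, through an unobserved point drawn from a density $f$ on $\mathbb R^N$. The law of the data is then given by the Radon transform $Rf$. See Natterer (1986) for the transform and Johnstone and Silverman (1990) for the statistical model.

Cavalier (2000) studied this model for densities whose Fourier transform decreases like $e^{-\gamma|\omega|}$. He showed that the minimax mean squared error at a fixed point $x$ has order $(\log n)^{2N-1}/n$, and he found its exact constant. His theorem requires the backprojection $R^\#Rf(x)$ to exceed a level $\alpha_n\gg(\log n)^{-1/3}$. Its lower bound is established near one special density, and its estimator uses $\gamma$. He proposed efficient estimation with unknown $\gamma$ as the next problem.

Guţă and Artiles (2007) carried this theorem over to Wigner functions, under the same condition on $\alpha_n$. A noisy version of their problem is treated by Butucea, Guţă and Artiles (2007) and Lounici, Meziani and Peyré (2018). Pointwise adaptive rates on Sobolev classes are due to Cavalier (2001) and Brenner Miguel and Steck (2023). Global rates on a bounded domain are given by Johnstone and Silverman (1990) and Kerkyacharian, Le Pennec and Picard (2012). To our knowledge, neither the constants nor the rates of the $L_p(\mathbb R^N)$ risks have been determined in Cavalier's model.

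More is known for direct observations of analytic functions. Exact constants were found by Golubev and Levit (1996) for a density at a point. In white noise they were found by Golubev, Levit and Tsybakov (1996) for the uniform norm and by Guerre and Tsybakov (1998) for $L_p$. Stepanova (2011) gives an $L_p$ upper bound for densities. That an unbounded support can slow down $L_p$ rates is known from Hasminskii and Ibragimov (1990) and Goldenshluger and Lepski (2014). Adaptation on analytic classes is studied by Efromovich (1998) and Lepski and Levit (1998).

We strengthen Cavalier's theorem in three ways, keeping his model and his class.

First, his constant is valid if and only if $\alpha_n=n^{-o(1)}$. It is also the local minimax constant at every density, and the result holds for every power loss.

Second, we pass from one point to the whole image. The behaviour changes at $p=2N$. Above this value the almost parametric rate survives, and we find the exact constant. At $p=2N$ an extra logarithm appears, again with an explicit constant. Below it the rate is polynomially slower. For example, the minimax integrated squared error in the plane has order $(\log n)^2n^{-2/3}$.

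Third, we answer the question of adaptation. An estimator which is efficient for all $\gamma$ exists for every $L_p$ risk with $2N<p\le\infty$, and none exists at a fixed point.

Section 2 describes the model and the estimator. Theorems 1 and 2 are the upper bounds, Theorem 3 contains the lower bounds and Theorem 4 concerns adaptation. Section 3 contains the proofs.

## 2. Problem statement and results

Let $N\ge2$. Let $\rho_N$ be the area of the unit sphere $S^{N-1}$, with $\rho_1=2$. Throughout, $ds$ is the uniform *probability* measure on $S^{N-1}$. We observe $n$ i.i.d. pairs $(S_i,U_i)$ with density
$$Rf(s,u)=\int_{(y,s)=u}f(y)\,dy$$
with respect to $ds\,du$. Put $\hat g(\omega)=\int g(y)e^{i(y,\omega)}dy$ and
$$\|g\|_{(\gamma)}^2=(2\pi)^{-N}\int|\hat g(\omega)|^2e^{2\gamma|\omega|}d\omega .$$
The class $\mathscr A=\mathscr A_\gamma^N(L)$ consists of the positive continuous densities with $\|f\|_{(\gamma)}^2\le L$. For $f_0\in\mathscr A$ let
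$$\mathscr U_\delta(f_0)=\{f\in\mathscr A:\ \|f-f_0\|_1+\|f-f_0\|_{(\gamma)}\le\delta\}.$$

With $c_N=\rho_{N-1}/\rho_N$, define
$$V_f(x)=\int Rf(s,(s,x))\,ds=c_N\int\frac{f(y)}{|x-y|}\,dy. \tag{1}$$
The second equality is the backprojection formula [Natterer (1986), Chapter II], and $V_f=R^\#Rf/\rho_N$. Set
$$T=\frac{\log n}{2\gamma},\qquad \sigma^2=\frac{\pi\rho_N^2}{(2\pi)^{2N}(2N-1)}\,\frac{T^{2N-1}}n,\qquad \psi_n(f,x)=\sigma\sqrt{V_f(x)} .$$
Thus $\psi_n^2$ is the asymptotic risk found by Cavalier. Given $x$ and a sequence $\alpha_n\in(0,1)$ tending to zero, let
$$\mathscr A(\alpha_n)=\mathscr A^N_\gamma(L,\alpha_n)=\{f\in\mathscr A:V_f(x)\ge\alpha_n\}.$$
We write $z_p=(E|Z|^p)^{1/p}$, where $Z$ is standard normal.

A *filter* is a real even function $m\in C_c^\infty(\mathbb R)$ which is constant near zero. Put $[m]=(2N-1)\int_0^\infty t^{2N-2}m(t)^2dt$ and
$$K_m(u)=\frac{\rho_N}{2(2\pi)^N}\int|t|^{N-1}m(t/T)e^{-itu}dt,\qquad F_m(x)=\frac1n\sum_{i=1}^nK_m((S_i,x)-U_i).$$
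By the projection theorem, the Fourier transform of $Rf(s,\cdot)$ is $t\mapsto\hat f(ts)$. Hence $f_m=E_fF_m$ satisfies
$$\hat f_m(\omega)=m(|\omega|/T)\hat f(\omega). \tag{2}$$

We now define the estimator. Fix an integer $J\ge1$ and let
$$\tau_{-1}=\tau_0=\frac N{2N-1},\qquad \tau_j=\tau_0+\frac{j(1-\tau_0)}{J-1/2}\quad(1\le j\le J+1),$$
so that $\tau_{J-1}<1<\tau_J$. For $0\le j\le J$ choose a filter $0\le m_j\le1$ equal to 1 for $|t|\le\tau_j$ and to 0 for $|t|\ge\tau_{j+1}$. Put $m_{-1}=0$. With $\operatorname{soft}_t(y)=\operatorname{sign}(y)(|y|-t)_+$, set
$$f^*_{n,J}(x)=\sum_{j=0}^J\operatorname{soft}_{t_j}\big(F_{m_j}(x)-F_{m_{j-1}}(x)\big),\qquad t_j=\sigma^{(N-\tau_{j-1})/(N-1)} .$$
The smallest threshold is $\lambda=t_0=\sigma^{2N/(2N-1)}$. The estimator depends neither on $L$ nor on the loss. In the next two theorems, $\varepsilon_J$ depends only on $N$ and $J$, and $\varepsilon_J\to0$ as $J\to\infty$.

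**THEOREM 1.** *Let $x\in\mathbb R^N$, $1\le p<\infty$ and $\log(1/\alpha_n)=o(\log n)$. Then*
$$\limsup_{n\to\infty}\sup_{f\in\mathscr A(\alpha_n)}E_f\left|\frac{f^*_{n,J}(x)-f(x)}{\psi_n(f,x)}\right|^p\le(1+\varepsilon_J)^pz_p^p .$$

For the global risks, write $\mathscr R_p(\bar f,f)=(E_f\|\bar f-f\|_p^p)^{1/p}$ when $p<\infty$, and $\mathscr R_\infty(\bar f,f)=E_f\sup|\bar f-f|$. All norms are over $\mathbb R^N$. With $Q=N(2N-1)$, define the following rates and constants.

| | $r_n(p)$ | $C_p(f)$ |
|---|---|---|
| $1\le p<2N$ | $\lambda^{1-1/p}$ | |
| $p=2N$ | $\sigma(\log n)^{1/(2N)}$ | $z_{2N}\left(\dfrac{c_N^N\rho_N(1-\tau_0^{Q+1})}{(N-1)(Q+1)}\right)^{1/(2N)}$ |
| $2N<p<\infty$ | $\sigma$ | $z_p\left(\int V_f^{p/2}\right)^{1/p}$ |
| $p=\infty$ | $\sigma\sqrt{\log\log n}$ | $(2N\sup V_f)^{1/2}$ |

These constants are bounded on $\mathscr A$, by Lemma 1 below.

**THEOREM 2.** *If $1\le p<2N$, then $\sup_{f\in\mathscr A}\mathscr R_p(f^*_{n,J},f)=O(r_n(p))$. If $2N\le p\le\infty$, then*
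$$\limsup_{n\to\infty}\sup_{f\in\mathscr A}\left\{\frac{\mathscr R_p(f^*_{n,J},f)}{r_n(p)}-(1+\varepsilon_J)C_p(f)\right\}\le0 .$$

**REMARK 1.** For a given class and loss, $\varepsilon_J$ disappears from both theorems if $J$ tends to infinity slowly enough with $n$. The thresholds cannot be omitted. A linear estimator such as $F_m$, or Cavalier's, is a finite sum of ridge functions and belongs to no $L_p(\mathbb R^N)$ with $p<\infty$.

We turn to the lower bounds. The infima are over all estimators.

**THEOREM 3.** *Let $f_0\in\mathscr A$, $\delta>0$ and $x\in\mathbb R^N$.*

(i) *For $1\le p<\infty$,*
$$\liminf_{n\to\infty}\inf_{\bar f_n}\sup_{f\in\mathscr U_\delta(f_0)\cap\mathscr A(\alpha_n)}E_f\left|\frac{\bar f_n(x)-f(x)}{\psi_n(f,x)}\right|^p\ge z_p^p .$$

(ii) *Let $1\le p<\infty$ and $0<a\le1$. If $\alpha_n\le n^{-a}$ along a subsequence, then along that subsequence*
$$\liminf\ \inf_{\bar f_n}\sup_{f\in\mathscr A(\alpha_n)}E_f\left|\frac{\bar f_n(x)-f(x)}{\psi_n(f,x)}\right|^p\ge(1+a)^{(2N-1)p/2}z_p^p .$$

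(iii) *For $2N\le p\le\infty$,*
$$\liminf_{n\to\infty}\inf_{\bar f_n}\sup_{f\in\mathscr U_\delta(f_0)}\frac{\mathscr R_p(\bar f_n,f)}{r_n(p)}\ge C_p(f_0).$$

(iv) *For $1\le p<2N$, $\ \liminf_{n}\inf_{\bar f_n}\sup_{f\in\mathscr A}\mathscr R_p(\bar f_n,f)/r_n(p)>0$.*

**REMARK 2.** The normalized minimax risk at $x$ on $\mathscr A(\alpha_n)$ therefore tends to $z_p^p$ if and only if $\alpha_n=n^{-o(1)}$. Cavalier proved this convergence for $p=2$ and $\alpha_n(\log n)^{1/3}\to\infty$. For the global risks we obtain
$$\inf_{\bar f_n}\sup_{f\in\mathscr A}\mathscr R_p(\bar f_n,f)\sim r_n(p)\sup_{f\in\mathscr A}C_p(f),\qquad 2N\le p\le\infty .$$
For $p<2N$ the minimax risk has exact order $r_n(p)$. In particular, the minimax integrated squared error has order $(\log n)^Nn^{-N/(2N-1)}$.

**REMARK 3.** The value $2N$ comes from (1). Hyperplanes carry noise far from the points that produced them, so $V_f(x)$ decays no faster than $1/|x|$, however light the tails of $f$ are. Thus $V_f^{p/2}$ is integrable exactly when $p>2N$.

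**THEOREM 4.** (i) *Let $2N<p\le\infty$. There is an estimator $\tilde f_n$, depending only on $N$ and $p$, such that for all $\gamma,L>0$,*
$$\limsup_{n\to\infty}\sup_{f\in\mathscr A_\gamma^N(L)}\left\{\frac{\mathscr R_p(\tilde f_n,f)}{r_n(p)}-C_p(f)\right\}\le0 .$$

(ii) *Suppose that an estimator is efficient at $x$ for one value of $\gamma$:*
$$\limsup_{n\to\infty}\sup_{f\in\mathscr A_\gamma^N(L,\alpha_n)}\psi_n^{-2}(f,x)\,E_f(\bar f_n(x)-f(x))^2\le1 .$$
*Then, for every $0<\gamma'<\gamma$, the same supremum over $\mathscr A_{\gamma'}^N(L,\alpha_n)$ tends to infinity.*

We do not determine the exact constant for $p<2N$, and we do not treat adaptation for $p\le2N$.

## 3. Proofs

Throughout, $n$ is large. The letters $C,c$ denote positive constants which do not depend on $n$ or on $f\in\mathscr A$, and remainders are uniform over $\mathscr A$. We write $V=V_f$. The spectrum of a function is the support of its Fourier transform.

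**PROOF OF THEOREM 1.** By the Cauchy–Schwarz inequality, $f$ and $\nabla f$ are bounded uniformly on $\mathscr A$. Suppose that $\hat d=\chi\hat f$, where $|\chi|\le1$ and $\chi$ vanishes for $|\omega|<\tau T$. Then the Plancherel identity and the Cauchy–Schwarz inequality give
$$\|d\|_2^2\le Ln^{-\tau},\qquad\|d\|_\infty^2\le CT^{N-1}n^{-\tau}. \tag{3}$$
Also $\|f_m\|_1\le C$ for each filter $m$, by (2).

**LEMMA 1.** *The function $V$ is bounded and Lipschitz, uniformly on $\mathscr A$. For $v>0$,*
$$\int_{V>v}V^k\le Cv^{k-N}\quad(0\le k<N),\qquad\int_{V\le v}V^k\le Cv^{k-N}\quad(k>N). \tag{4}$$
*As $v\to0$,*
$$\int_{V>v}V^N\le(1+o(1))\,c_N^N\rho_N\log(1/v). \tag{5}$$

**PROOF.** The kernel $|z|^{-1}$ is the sum of an integrable function and a bounded Lipschitz function. This gives the first assertion.

The part of the kernel with $|z|>2c_N/v$ contributes at most $v/2$ to $V$. The contribution of the rest has integral at most $Cv^{1-N}$. Markov's inequality gives $|\{V>v\}|\le Cv^{-N}$, and summation over dyadic level sets gives (4).

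For (5), cut the kernel at $|z|=1$ and $|z|=1/v$. By Young's inequality and (4), the three contributions have $L_N(\{V>v\})$ norms at most $C$, $c_N(\rho_N\log(1/v))^{1/N}$ and $C$. □

For even $n$, put
$$F'_\nu(x)=\frac1n\sum_{i=1}^n(-1)^iK_\nu((S_i,x)-U_i).$$
A *noise field* is a random function $\xi=F_\mu-f_\mu+F'_\nu$, where $\mu,\nu$ are filters. We put $[\xi]=[\mu]+[\nu]$. Until the proof of Theorem 4 we only need $\nu=0$, and then $n$ is arbitrary.

The variable $\xi(x)$ is a sum of $n$ independent centered terms bounded by $B=CT^N/n$, and $B=o(\lambda)$. The alternating signs cancel the cross terms, so
$$\operatorname{Cov}\xi=\operatorname{Cov}F_\mu+\operatorname{Cov}F_\nu. \tag{6}$$

**LEMMA 2.** *We have $\operatorname{Var}\xi(x)\le C\sigma^2V(x)$. If $T\delta_n\to\infty$, then uniformly in $x$,*
$$\operatorname{Var}\xi(x)\le\sigma^2\big\{([\xi]+o(1))V(x)+CW(x)\big\},\qquad W(x)=\int_{|z|\le\delta_n}\frac{f(x-z)}{|z|}\,dz .$$
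*For $\delta_n=T^{-1/2}$ we have $\|W\|_q\to0$ for every $1\le q\le\infty$.*

**PROOF.** We have $K_m(u)=T^Nk(Tu)$, where two integrations by parts give $|k|+|k'|\le C(1+|u|)^{-2}$. By Plancherel, $\int K_m^2=n\sigma^2[m]$.

For $z\ne0$, the variable $(S_1,z)$ has density
$$c_N|z|^{-1}(1-u^2/|z|^2)^{(N-3)/2},\qquad|u|<|z|. \tag{7}$$
Splitting at $|u|=\eta|z|$, with $0<\eta\le1/2$, we get
$$\int K_m^2((s,z))\,ds\le(1+\eta^2)\,n\sigma^2[m]\frac{c_N}{|z|}+\frac{CT^{2N}}{(1+\eta T|z|)^4}.$$
With $\eta=1/2$ this is at most $Cn\sigma^2/|z|$. If $|z|\ge\delta_n$ and $\eta=(T\delta_n)^{-1/2}$, the last term is at most $Cn\sigma^2/(|z|T\delta_n)$. Integration against $f(x-z)\,dz$ bounds $E_fK_m^2((S_1,x)-U_1)$, and (6) gives both variance bounds. Finally, $\|W\|_q\le C\delta_n^{N-1}\|f\|_q$. □

**LEMMA 3.** *Let $\varsigma^2=\operatorname{Var}\xi(x)$, $1\le p<\infty$ and $\eta>0$. For every real $y$,*
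$$\big|(E|y+\xi(x)|^p)^{1/p}-(E|y+\varsigma Z|^p)^{1/p}\big|\le\eta\varsigma+C_\eta B .$$

**PROOF.** The left side is at most the Wasserstein distance of order $p$ between $\xi(x)$ and $\varsigma Z$. Bernstein's inequality gives $(E|\xi(x)|^k)^{1/k}\le C_k(\varsigma+B)$ for every $k$. As $B/\varsigma\to0$, the Lindeberg theorem and these moment bounds show that the distance is $o(\varsigma)$. If $B/\varsigma$ is bounded below, the distance is $O(B)$. □

Since $\tau_{J-1}<1<\tau_J$, (3) gives
$$\|f^*_{n,J}-f-(F_{m_J}-f_{m_J})\|_\infty\le\sum_jt_j+\|f_{m_J}-f\|_\infty\le n^{-1/2-c}. \tag{8}$$
Both this bound and $B$ are $o(\sigma\sqrt{\alpha_n})$. Moreover, $[m_J]\le\tau_{J+1}^{2N-1}$, which tends to 1 as $J\to\infty$. By Lemmas 2 and 3, it remains to choose $\delta_n$ so that $W(x)=o(V(x))$ on $\mathscr A(\alpha_n)$.

Let $M=1+(2/\gamma)\log(1/\alpha_n)$, so that $M=o(T)$. Take a Schwartz function $\phi$ with $0\le\hat\phi\le1$ and $\hat\phi=1$ on the unit ball, and put $\phi_M=M^N\phi(M\cdot)$. As in (3),
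$$\|f-f*\phi_M\|_\infty\le Ce^{-\gamma M/2}\le C\alpha_n .$$
If $|y-x|\le1/M$, then
$$|\phi_M(y-z)|\le\frac{CM^N}{1+M|y-z|}\le\frac{CM^{N-1}}{|x-z|}.$$
For such $y$ we therefore have $f(y)\le CM^{N-1}V(x)$. Take $\delta_n=(MT)^{-1/2}$. Then $T\delta_n\to\infty$ and $W(x)\le C(M\delta_n)^{N-1}V(x)=o(V(x))$. □

**PROOF OF THEOREM 2.** From now on $\delta_n=T^{-1/2}$. Bennett's inequality implies
$$P(|\xi(x)|>y)\le2\left(\frac{e\operatorname{Var}\xi(x)}{B'y}\right)^{y/B'}\qquad\text{for every }B'\ge B .$$
Taking $B'=y/k$, we obtain for each fixed $k$
$$P(|\xi(x)|>y)\le C_k\big(\sigma^2V(x)/y^2\big)^k,\qquad y\ge\lambda. \tag{9}$$

**LEMMA 4.** *Let $\xi$ be a noise field.*

(a) *For $1\le p<\infty$ and $t\ge\lambda$,*
$$E\big\|\operatorname{soft}_t\xi-\xi\,1\{V>t^2/\sigma^2\}\big\|_p^p\le C\sigma^{2N}t^{p-2N}.$$

(b) $E\|\xi\|_\infty\le([\xi]^{1/2}C_\infty(f)+o(1))\,r_n(\infty)$.

**PROOF.** (a) Put $v=t^2/\sigma^2$. Where $V>v$, the difference is at most $t$. Elsewhere, (9) with $k>\max(N,p/2)$ gives $E|\operatorname{soft}_t\xi(x)|^p\le Ct^p(V(x)/v)^k$. By (4), the total is at most $Ct^pv^{-N}$.

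(b) Fix $\eta\in(0,1/2)$ and put $A=[\xi]\sup V+\eta$. The function $\xi$ is bounded and its spectrum lies in a ball of radius $CT$. Hence $\|\nabla\xi\|_\infty\le CT\|\xi\|_\infty$. So $(1-\eta)\|\xi\|_\infty>y$ implies that $|\xi|>y$ on a ball of volume $cT^{-N}$.

Use (9) where $V\le T^{-\eta}$, and Bernstein's tail inequality elsewhere. By (4), for $y\ge\lambda$,
$$\begin{aligned}P((1-\eta)\|\xi\|_\infty>y)&\le CT^N\int P(|\xi(x)|>y)\,dx\\&\le CT^{N-\eta(k-N)}\Big(\frac\sigma y\Big)^{2k}+CT^{N(1+\eta)}\exp\Big(-\frac{y^2}{2\sigma^2A+By}\Big).\end{aligned}$$
Choose $k$ with $\eta(k-N)\ge N$. The integral of this bound over $y\ge\sigma\sqrt{2N(1+2\eta)A\log T}$ is $O(\sigma)$. Since $\log T\sim\log\log n$, we conclude by letting $\eta\to0$. □

The case $p=\infty$ follows from (8) and Lemma 4(b). Let $p<\infty$, and put
$$d_j=f_{m_j}-f_{m_{j-1}},\qquad\xi_j=F_{m_j}-F_{m_{j-1}}-d_j,\qquad v_j=t_j^2/\sigma^2 .$$
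The map $y\mapsto y-\operatorname{soft}_t(y)$ is 1-Lipschitz and bounded by $t$. Hence
$$|\operatorname{soft}_t(d+y)-d-\operatorname{soft}_t(y)|\le\min(|d|,2t). \tag{10}$$
Set $\Xi=\sum_j\xi_j1\{V>v_j\}$. We claim that
$$E\|f^*_{n,J}-f-\Xi\|_p^p\le C\sum_j\sigma^{2N}t_j^{p-2N}+o(\sigma^p). \tag{11}$$
The term $j=0$ of the sum equals $\lambda^{p-1}$. By (10) and Lemma 4(a), only the following deterministic terms need to be bounded.

- Since $\|d_0\|_1\le C$, we have $\int\min(|d_0|,2\lambda)^p\le C\lambda^{p-1}$.
- Let $p\ge2$ and $j\ge1$. By (3), $\|d_j\|_2^2\le L\sigma^{2\tau_{j-1}}=L\sigma^{2N}t_j^{2-2N}$. Thus $\int\min(|d_j|,2t_j)^p\le C\sigma^{2N}t_j^{p-2N}$. Also $\|f-f_{m_J}\|_p=o(\sigma)$.
- Let $p<2$. The functions $d_j$, $j\ge1$, and $f-f_{m_J}$ have bounded $L_1$ norms and squared $L_2$ norms at most $Ln^{-\tau_0}\le L\lambda$. By Hölder's inequality, the $p$th powers of their $L_p$ norms are at most $C\lambda^{p-1}$.

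This proves (11).

*The case $p<2N$.* Where $V>v_j$ we have $B\le\sigma\sqrt V$. Lemmas 2 and 3 and (4) give
$$E\|\xi_j1\{V>v_j\}\|_p^p\le C\sigma^pv_j^{p/2-N}=C\sigma^{2N}t_j^{p-2N}\le C\lambda^{p-1}.$$
Since $\sigma^p\le\lambda^{p-1}$, the result follows from (11).

*The case $2N\le p<\infty$.* Put
$$\Omega=\{V>v_0\},\qquad\text{so that}\quad|\Omega|\le Cv_0^{-N}=C/\lambda .$$
For $x\in\Omega$, let $j(x)$ be the largest $j$ with $V(x)>v_j$. The $v_j$ are nondecreasing, so the sum defining $\Xi$ telescopes. It equals $F_{m_{j(x)}}(x)-f_{m_{j(x)}}(x)$ on $\Omega$ and vanishes elsewhere. Also $B|\Omega|^{1/p}=o(\lambda^{1-1/p})=o(\sigma)$. Lemmas 2 and 3 and Minkowski's inequality yield
$$(E\|\Xi\|_p^p)^{1/p}\le(z_p+o(1))\,\sigma\Big(\int_\Omega\big(\tau_{j(x)+1}^{2N-1}V(x)\big)^{p/2}dx\Big)^{1/p}+o(\sigma). \tag{12}$$
If $p>2N$, the right side of (11) is $o(\sigma^p)$, because $t_j=o(\sigma)$. Then (12) gives the result.

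If $p=2N$, the right side of (11) is $O(\sigma^{2N})$, which is negligible. Put $w_j=\tau_{j+1}^Q$ for $j\ge0$, and $w_{-1}=0$. The integral in (12) equals
$$\sum_{j=0}^J(w_j-w_{j-1})\int_{V>v_j}V^N .$$
Apply (5), noting that $\log(1/v_j)\sim(1-\tau_{j-1})\log n/(N-1)$. As $J\to\infty$,
$$\sum_j(w_j-w_{j-1})(1-\tau_{j-1})\to\tau_0^Q(1-\tau_0)+\int_{\tau_0}^1(1-\tau)\,d(\tau^Q)=\int_{\tau_0}^1\tau^Qd\tau .$$
This gives the constant $C_{2N}$. □

**PROOF OF THEOREM 3.** We begin with a Bayesian bound of Bernstein–von Mises type. We then construct a hardest direction at each point, and finally one prior which is nearly flat in all these directions.

**LEMMA 5.** *Fix $A,c>0$. Let $f$ be a positive density, and let $g_1,\dots,g_d$ be functions with $\int g_k=0$ and $|g_k|\le n^{-c}f$, where $d\le(\log n)^A$. All of these may depend on $n$. Suppose that the matrix*
$$I=\Big(n\iint\frac{Rg_k\,Rg_l}{Rf}\,du\,ds\Big)_{k,l}$$
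*satisfies $I\le(1+o(1))\mathrm{Id}$. Put $\ell=(\log n)^{A+1}$. Draw $\theta$ from $\mathscr N(0,\ell^2\mathrm{Id})$ conditioned on $|\theta|\le\ell^6$, and draw the sample under $f_\theta=f+\sum\theta_kg_k$. Then, uniformly over estimators $\bar\theta$ and $z>0$,*
$$P\Big(\max_k|\bar\theta_k-\theta_k|>z\Big)\ge P\Big(\max_{k\le d}|Z_k|>(1+o(1))z\Big)-o(1),$$
*where the $Z_k$ are independent standard normal variables. The remainders are uniform whenever the hypothesis on $I$ is.*

**PROOF.** Let $Y_i=(Rg_k/Rf)_{k\le d}(S_i,U_i)$, $\Delta=\sum Y_i$ and $H=\sum Y_iY_i^\top$. Given $\theta$, we have
$$E\Delta=I\theta,\qquad E|\Delta-I\theta|^2\le4d,\qquad EH\le(1+o(1))I,$$
and the entries of $H$ have variance $O(n^{-2c})$. Hence, with probability tending to one, $|\theta|\le\ell^2$ and
$$|\Delta|\le3\ell^2,\qquad H\le(1+o(1))\mathrm{Id}.$$
For data satisfying these last two bounds, the log-likelihood ratio is
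$$\sum_i\log(1+(\theta,Y_i))=(\theta,\Delta)-\tfrac12\theta^\top H\theta+o(1),$$
uniformly on $|\theta|\le\ell^6$. Indeed, the cubic remainder is at most $\ell^6dn^{-c}\theta^\top H\theta$.

Put $\Sigma=(H+\ell^{-2}\mathrm{Id})^{-1}$. Since $|\Sigma\Delta|\le3\ell^4$ and $\operatorname{tr}\Sigma\le\ell^3$, the law $\mathscr N(\Sigma\Delta,\Sigma)$ gives mass $1-o(1)$ to the ball $|\theta|\le\ell^6$. It is therefore within $o(1)$ of the posterior in total variation. Finally $\Sigma\ge(1-o(1))\mathrm{Id}$. By Anderson's inequality, this Gaussian law gives a cube no more mass than $\mathscr N(0,(1-o(1))\mathrm{Id})$ gives the centered cube of the same size. □

*The base density.* As in Cavalier (2000), let $q_\beta$ be the Cauchy density with $\hat q_\beta(\omega)=e^{-\beta|\omega|}$. Thus
$$q_\beta(y)=\frac{C\beta}{(\beta^2+|y|^2)^{(N+1)/2}},\qquad Rq_\beta(s,u)=\frac\beta{\pi(\beta^2+u^2)} .$$
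The norm $\|q_\beta\|_{(\gamma)}$ decreases to zero as $\beta\to\infty$. Fix $\beta$ with $\|q_\beta\|_{(\gamma)}^2<L$, and put
$$q=\sum_{k\ge1}\frac{q_{2^k\beta}}{k(k+1)} .$$
As $\varepsilon\to0$, the density $(1-\varepsilon)f_0+\varepsilon q$ tends to $f_0$ in the norm defining $\mathscr U_\delta$, and its function $V$ is at least $(1-\varepsilon)V_{f_0}$. It suffices to prove (i) and (iii) at such densities. We may therefore assume that
$$\|f_0\|_{(\gamma)}^2<L,\qquad f_0(y)\ge\frac c{(1+|y|)^N\log^2(2+|y|)},\qquad Rf_0(s,u)\ge\frac c{1+u^2}. \tag{13}$$

A *minorant* is a function $b\in C_c^\infty(S^{N-1}\times\mathbb R)$ with $0\le b<Rf_0$ and $b(-s,-u)=b(s,u)$. Put
$$b_x(s)=b(s,(s,x)),\qquad V^b(x)=\int b_x(s)\,ds .$$
By Fatou's lemma, the positive function $Rf_0$ is lower semicontinuous. So there are minorants increasing to $Rf_0$. Along such a sequence $V^b\uparrow V_{f_0}$ pointwise, and $\int b(s,u)\,du\uparrow1$ uniformly in $s$ by Dini's theorem.

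For fixed $b$, formula (7) and uniform continuity show that $|x|V^b(x)/c_N$ differs by $o(1)$, as $|x|\to\infty$, from the average of $\int b(s,u)\,du$ over $s\perp x$. Hence, for each $\varepsilon>0$, some minorant satisfies
$$V^b(x)\ge(1-\varepsilon)c_N/|x|\quad\text{for all large }|x|. \tag{14}$$

*The hardest direction.* Fix a minorant $b$ and a nonzero filter $0\le m\le1$ supported in $\{0<|t|<\tau\}$. Put $\kappa_x^2=\sigma^2[m]V^b(x)$. When $\kappa_x>0$, define $h_x$ by
$$\hat h_x(\omega)=\frac{\hat K_m(|\omega|)\,b_x(\omega/|\omega|)\,e^{i(\omega,x)}}{n\kappa_x}.$$
It is a real Schwartz function with integral zero, and the projection theorem gives
$$Rh_x(s,u)=\frac{b_x(s)K_m((s,x)-u)}{n\kappa_x}.$$
Cavalier's perturbation is isotropic. The factor $b_x(s)$ adjusts it to an arbitrary $f_0$.

For fixed $x$ we have $h_x(y)=\sigma\Psi(T(y-x))$, where the Schwartz function $\Psi$ does not depend on $n$. In that case
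$$|h_x(y)|\le C\sigma(1+|y|)^{-N-1},\qquad\|h_x\|_{(\gamma)}^2\le C\sigma^2n^\tau. \tag{15}$$

**LEMMA 6.** *Fix $c_0>0$. Uniformly over $|x|\le n^{1/3}$ with $V^b(x)\ge c_0/(1+|x|)$,*
$$h_x(x)\ge\kappa_x,\qquad n\iint\frac{(Rh_x)^2}{Rf_0}\le1+o(1),\qquad n\iint(1+u^2)(Rh_x)^2\le C,$$
*and, for every $k$, $\ |h_x(y)|\le C_k\big(1+|y|/(1+|x|)\big)^{-k}$.*

**PROOF.** Fourier inversion in polar coordinates gives
$$h_x(x)=\kappa_x^{-1}\sigma^2V^b(x)\,(2N-1)\int_0^\infty t^{2N-2}m(t)\,dt\ge\kappa_x .$$
The function $Rf_0-b$ has a positive lower bound on each compact set, and $b$ is uniformly continuous. So there is $\delta_0>0$ such that $Rf_0(s,u)\ge b(s,u_0)$ whenever $|u-u_0|\le\delta_0$. Take $u_0=(s,x)$, which is bounded when $b_x(s)>0$. By (13),
$$\frac{b_x(s)^2}{Rf_0(s,u)}\le b_x(s)\big(1+C(u-u_0)^2\,1\{|u-u_0|>\delta_0\}\big). \tag{16}$$
Since $m$ vanishes near zero, $K_m$ is a rescaled Schwartz function, and
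$$\int_{|v|>\delta_0/2}v^2K_m^2(v)\,dv=O(T^{-k})\quad\text{for every }k. \tag{17}$$
With $\int K_m^2=n\sigma^2[m]$, this proves the second assertion. The third follows in the same way from $(1+u^2)b_x^2\le Cb_x(1+(u-u_0)^2)$.

The derivatives of order $k$ of $\hat h_x$ have $L_1$ norms at most
$$C_k(1+|x|)^kT^{2N-1}/(n\kappa_x)\le C_k(1+|x|)^k .$$
Integration by parts gives the last assertion. □

**LEMMA 7.** *Fix a minorant $b$, $c_0>0$, $1\le p<\infty$, and finitely many pairs $(a_j,\vartheta_j)$ with*
$$0<a_j<\frac1{2N-1},\qquad0<\vartheta_j<1-(N-1)a_j .$$
*There are priors $\Pi_n$, carried by densities in $\mathscr A$ with $|f-f_0|\le n^{-c}f_0$ and $\|f-f_0\|_{(\gamma)}\le n^{-c}$, such that*
$$\int E_f|\bar f_n(x)-f(x)|^p\,\Pi_n(df)\ge(1-o(1))\,z_p^p\big(\sigma^2\vartheta_j^{2N-1}V^b(x)\big)^{p/2}.$$
*This holds uniformly over estimators, over $j$, and over $|x|\le n^{a_j}$ with $V^b(x)\ge c_0/(1+|x|)$.*

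**PROOF.** *Step 1: construction.* Choose $\vartheta_j<\vartheta_j'<1-(N-1)a_j$. Choose filters $\mu_j,\mu_j'$, with values in $[0,1]$ and support in $\{0<|t|<\vartheta_j'\}$, such that $[\mu_j]\ge\vartheta_j^{2N-1}$ and $\mu_j'=1$ on the support of $\mu_j$. For $e\in L_2(ds\,du)$ put
$$A_je(y)=\iint K_{\mu'_j}((s,y)-u)(1+u^2)^{-1/2}e(s,u)\,du\,ds .$$
Let $Y_j$ be the smooth Gaussian field obtained by applying $A_j$ to a white noise. The white noises for different $j$ are independent. The proof of the first bound in Lemma 2 applies to any density, in particular to $q_1$, and also to the derivative of the kernel. Since $V_{q_1}(y)\le C/(1+|y|)$,
$$EY_j(y)^2+E|\nabla Y_j(y)|^2\le CT^{2N+1}/(1+|y|). \tag{18}$$

We choose below a small $\eta>0$ and then a large integer $k_0$. Let $w$ be a real Schwartz function with spectrum in the unit ball and $|1-w(y)|\le C|y|^{k_0}$. One may take $w=1-(1-w_0)^{k_0}$, where $w_0(0)=1$ and $w_0$ has spectrum in the ball of radius $1/k_0$. Put
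$$D_j=n^{a_j+\eta},\qquad G_j(y)=n^{\eta-1/2}w(y/D_j)Y_j(y),\qquad G=\sum_jG_j .$$

*Step 2: the prior is carried by the class.* The spectrum of $G_j$ lies in $\{cT\le|\omega|\le\vartheta_j'T+1\}$. By (18), for small $\eta$,
$$E\|G_j\|_{(\gamma)}^2\le Cn^{\vartheta_j'+2\eta-1}T^{2N+1}D_j^{N-1}\le n^{-c}.$$
Let $\varphi(y)=(1+|y|^2)^{-(N+\eta)/2}$. Then $\varphi\le Cf_0$ and $|\nabla\varphi|\le C\varphi$. Since $a_j(N-\frac12)<\frac12$, the quantity $n^{\eta-1/2}D_j^{N-1/2+\eta}$ is a negative power of $n$ for small $\eta$. Therefore (18) gives
$$\big(EG_j(y)^2+E|\nabla G_j(y)|^2\big)^{1/2}\le n^{-c}\varphi(y)(1+|y|/D_j)^{-1}. \tag{19}$$
The Sobolev embedding $W^{1,k}(\mathbb R^N)\subset L_\infty$, $k>N$, now yields
$$E\|G_j/\varphi\|_\infty^k\le C_kn^{-ck}D_j^N .$$
Take $k$ large. For a smaller $c$, the event $\{|G|\le n^{-c}f_0,\ \|G\|_{(\gamma)}\le n^{-c}\}$ then has probability tending to one. On this event $G$ is integrable, and $\int G=0$ because its spectrum avoids the origin. So $f_0+G\in\mathscr A$. Let $\Pi_n$ be the law of $f_0+G$ conditioned on this event.

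*Step 3: the prior is flat in the hardest directions.* Let $j,x$ be as in the statement. Construct $h_x$ with the filter $\mu_j$, and put $g=w(\cdot/D_j)h_x$. By (2), $h_x=A_je_x$ with $e_x=(1+u^2)^{1/2}Rh_x$. Lemma 6 gives $\|e_x\|_2\le Cn^{-1/2}$.

Adding $\theta g$ to $G$ thus amounts to shifting the $j$th white noise by a vector of norm at most $C|\theta|n^{-\eta}$. The total variation distance between a white noise and its shift is at most the norm of the shift. Hence $\Pi_n$ and its translate by $\theta g$ are at distance $o(1)$, uniformly for $|\theta|$ bounded by a fixed power of $\log n$.

By the Cauchy–Schwarz inequality and (19),
$$|g(y)|\le Cn^{-\eta}(EG_j(y)^2)^{1/2}\le n^{-c}f_0(y).$$
Since $(1+|x|)/D_j\le2n^{-\eta}$, the last bound of Lemma 6, with $k=k_0+N+1$, gives
$$|g(y)-h_x(y)|\le Cn^{-\eta k_0}\Big(1+\frac{|y|}{1+|x|}\Big)^{-N-1}\le n^{-2}f_0(y),$$
provided that $k_0$ is large. Hence $g(x)\ge(1-o(1))\kappa_x$, and $n\iint(Rg)^2/Rf\le1+o(1)$ whenever $|f-f_0|\le n^{-c}f_0$.

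*Step 4: conclusion.* For each such density $f$, apply Lemma 5 with $d=1$ to the family $f+\theta g$, taking $\bar\theta=(\bar f_n(x)-f(x))/g(x)$. Average over $\Pi_n$. By Step 3, the law of $f+\theta g$ is within $o(1)$ of $\Pi_n$. So, uniformly for bounded $z$,
$$\int P_f\big(|\bar f_n(x)-f(x)|>z\,g(x)\big)\,\Pi_n(df)\ge P(|Z|>z)-o(1).$$
Integrate against $pz^{p-1}dz$ over a bounded interval, and then let the interval increase to $(0,\infty)$. □

*Proof of* (i). Apply Lemma 7 with one pair, $a_1$ small and $\vartheta_1$ close to 1. Under $\Pi_n$ we have $V_f(x)\sim V_{f_0}(x)$, so $f\in\mathscr U_\delta(f_0)\cap\mathscr A(\alpha_n)$. Let $b\uparrow Rf_0$ and $\vartheta_1\to1$.

*Proof of* (iii) *for $2N<p<\infty$.* Integrate the same bound over the points of a large ball where $V^b\ge c_0$. Then let the ball increase, $c_0\to0$, $b\uparrow Rf_0$ and $\vartheta_1\to1$.

*Proof of* (iii) *for $p=2N$.* Choose $b$ as in (14). Take $a_j=j/((2N-1)M)$ for $0\le j<M$, and for $j\ge1$ take $\vartheta_j$ slightly below $1-(N-1)a_j$. Integrate the $j$th bound of Lemma 7 over $n^{a_{j-1}}<|x|\le n^{a_j}$, omitting a fixed ball. The Bayes risk for the loss $\|\bar f_n-f\|_{2N}^{2N}$ is at least
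$$(1-o(1))(1-\varepsilon)^Nz_{2N}^{2N}\sigma^{2N}c_N^N\rho_N\log n\sum_{j=1}^{M-1}\vartheta_j^Q(a_j-a_{j-1}).$$
The sum can be made arbitrarily close to
$$\int_0^{1/(2N-1)}(1-(N-1)a)^Qda=\frac{1-\tau_0^{Q+1}}{(N-1)(Q+1)} .$$

*Proof of* (iii) *for $p=\infty$.* Fix $x$ with $V^b(x)>0$, a filter $m$ as above with $\tau<1$, and $\eta\in(0,1/2)$. In the ball of radius $T^{-\eta}$ about $x$, choose $d\asymp T^{N(1-2\eta)}$ points $x_k$ at mutual distances at least $T^{\eta-1}$. Let $g_k=h_x(\cdot+x-x_k)$. By (15), the densities $f_\theta=f_0+\sum\theta_kg_k$ of Lemma 5 lie in $\mathscr U_\delta(f_0)$.

By (16) and (17), the matrix $I$ is at most $o(1)\mathrm{Id}$ plus the matrix with entries
$$\frac1{n\kappa_x^2}\iint b_x(s)K_m((s,x_k)-u)K_m((s,x_l)-u)\,du\,ds=\Psi_1(T(x_k-x_l)).$$
By Plancherel, $\hat\Psi_1(\omega)$ is proportional to $b_x(\omega/|\omega|)|\omega|^{N-1}m(|\omega|)^2$. So $\Psi_1$ is a fixed Schwartz function, and $\Psi_1(0)=1$. The off-diagonal entries decrease faster than every power of $T$. Thus $I\le(1+o(1))\mathrm{Id}$. The decay of $\Psi$ similarly gives
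$$f_\theta(x_k)-f_0(x_k)=h_x(x)(\theta_k+o(1)).$$
Since $\max_{k\le d}|Z_k|/\sqrt{2\log d}\to1$ in probability, Lemma 5 bounds the risk below by $(1-o(1))\kappa_x\sqrt{2\log d}$. Let $\eta\to0$, $[m]\to1$ and $b\uparrow Rf_0$, and take the supremum over $x$.

*Proof of* (ii). By translation we may take $x=0$. Let $0<a'<a$ and $\epsilon_n=n^{-a'}$, and use the base density
$$f=\epsilon_nq_\beta+(1-\epsilon_n)q_n .$$
Since $V_{q_n}(0)=1/(\pi n)$, we have $V_f(0)\sim\epsilon_nV_{q_\beta}(0)\gg\alpha_n$.

Construct $h_0$ from a minorant of $Rq_\beta$ and a filter with $\tau<1+a'$. Lemma 6 applies with $f_0=q_\beta$, since it uses only the last condition of (13). For $g=\sqrt{\epsilon_n}\,h_0$, (15) and Lemma 6 give
$$|g|\le C\sigma\epsilon_n^{-1/2}f\le n^{-c}f,\qquad\|g\|_{(\gamma)}^2\le C\sigma^2n^{\tau-a'}\le n^{-c},\qquad n\iint\frac{(Rg)^2}{Rf}\le1+o(1).$$
So Lemma 5 applies with $d=1$, and its densities lie in $\mathscr A(\alpha_n)$. Finally,
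$$\frac{g(0)^2}{\psi_n^2(f+\theta g,0)}\ge(1-o(1))\,[m]\,\frac{V^b(0)}{V_{q_\beta}(0)},$$
and the right side can be made arbitrarily close to $(1+a)^{2N-1}$.

*Proof of* (iv). We use Assouad's method. Let $D=\lambda^{-1/N}$, so that $\lambda^2D=\sigma^2$. Let $\Psi$ be a real Schwartz function with $\Psi(0)=1$ and spectrum in $\{1/8\le|\omega|\le1/4\}$. Let $y_k$ be the points of $T^{-1}\mathbb Z^N$ with $|y_k|\le D$. For $\zeta_k\in\{0,1\}$ put
$$f_\zeta(y)=q_D(y)+\varepsilon\lambda\sum_k\zeta_k\Psi(T(y-y_k)).$$
We have
$$q_D(y)\ge c\lambda(1+|y|/D)^{-N-1},\qquad\sum_k|\Psi(T(y-y_k))|\le C(1+|y|/D)^{-N-1}.$$
Hence $|f_\zeta-q_D|\le q_D/2$ for a small fixed $\varepsilon$. Moreover,
$$\|f_\zeta-q_D\|_{(\gamma)}^2\le n^{1/4}\|q_D\|_2^2\le Cn^{1/4}\lambda\to0,$$
so $f_\zeta\in\mathscr A$.

Now $1/Rf_\zeta(s,u)\le CD(1+|u-(s,y_k)|^2)$. Changing one $\zeta_k$ therefore gives, for one observation, a $\chi^2$ divergence at most $C\lambda^2T^{1-2N}D\le C/n$. So the total variation distance between the two laws of the sample is bounded away from one.

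The same change moves $f_\zeta(y)$ by at least $\varepsilon\lambda/2$ when $|y-y_k|\le c/T$. Under the uniform prior on $\zeta$, the Bayes risk at each such $y$ is thus at least $c\lambda^p$. These points fill a volume at least $cD^N=c/\lambda$. Integration gives the lower bound $c\lambda^{p-1}$. □

**PROOF OF THEOREM 4.** *Proof of* (i). We use pairwise comparisons in the manner of Lepski (1990). To each comparison we add an artificial copy of the noise of the smoother estimator. This avoids the triangle inequality, which would lose the constant.

Discard one observation if $n$ is odd. Fix $\gamma_0>0$ and an integer $J$. Compute $T,\sigma,\lambda$, $r=r_n(p)$ and $f^*_{n,1}$ with $\gamma_0$ in place of $\gamma$. Let $f\in\mathscr A_\gamma^N(L)$ with $\gamma\ge\gamma_0$. Then $f\in\mathscr A^N_{\gamma_0}(L)$, so the preceding upper bounds hold uniformly in $\gamma$. We write $o_*(r)$ for a random variable whose $L_p(P)$ norm is $o(r)$; when $p=\infty$, the $L_1(P)$ norm is meant.

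**LEMMA 8.** *Let $g$ be deterministic with $\|g\|_1+\|\nabla g\|_\infty\le C$, and let $\xi$ be a noise field. There are deterministic numbers $\Gamma(g,\xi)$ such that*
$$\|\operatorname{soft}_\lambda(g+\xi)\|_p=\Gamma(g,\xi)+o_*(r),$$
*with the following properties:*

(a) $\Gamma(-g,\xi)=\Gamma(g,\xi)$;

(b) $\Gamma(g,\xi)\le\Gamma(g,\xi')$ *if* $\operatorname{Cov}\xi'-\operatorname{Cov}\xi$ *is nonnegative definite;*

(c) $\Gamma(0,\xi)\le([\xi]^{1/2}C_p(f)+o(1))\,r$.

**PROOF.** Recall that $\Omega=\{V>v_0\}$, with $v_0=\lambda^2/\sigma^2$. Put $\bar\xi=\xi1_\Omega$ if $p<\infty$, and $\bar\xi=\xi$ if $p=\infty$. Let $Y=\|g+\bar\xi\|_p$. Since $\lambda^{1-1/p}=o(\sigma)$, (10) and Lemma 4(a) give
$$\|\operatorname{soft}_\lambda(g+\xi)\|_p=Y+o_*(r).$$
For $p=\infty$ this is immediate from $\lambda=o(\sigma)$.

*Concentration.* Write $\bar\xi=\sum X_i$, with independent centered terms satisfying $\|X_i\|_p\le B_1=CB\lambda^{-1/p}=o(r)$. By Lemmas 2, 3 and 4(b), $E\|\bar\xi\|_p=O(r)$.

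Let $p'$ be conjugate to $p$, so that $Y=\sup\langle g+\bar\xi,\phi\rangle$ over $\|\phi\|_{p'}\le1$. The Efron–Stein inequality, followed by symmetrization and contraction [Boucheron, Lugosi and Massart (2013), Chapter 11], gives
$$\operatorname{Var}Y\le4E\sup_\phi\sum_i\langle X_i,\phi\rangle^2\le4\sup_\phi\operatorname{Var}\langle\bar\xi,\phi\rangle+CB_1E\|\bar\xi\|_p .$$
Consider the operator $\phi\mapsto\int K_m((S_1,y)-U_1)\phi(y)\,dy$, with values in $L_2(P_f)$. Its squared norm on $L_1$ is at most $CT^{2N-1}$, by the proof of Lemma 2. Its squared norm on $L_2$ is at most $CT^N$, as we see by integrating over $s$ the inequality
$$\sup_u\Big|\int K_m((s,y)-u)\phi(y)\,dy\Big|^2\le CT^N\int|t|^{N-1}|\hat\phi(ts)|^2dt .$$
By the Riesz–Thorin theorem,
$$\sup_\phi\operatorname{Var}\langle\bar\xi,\phi\rangle\le C\sigma^2T^{-2(N-1)/p}=o(r^2).$$
Thus $\operatorname{Var}Y=o(r^2)$.

Also $|Y-EY|\le\|\bar\xi\|_p+E\|\bar\xi\|_p$. The Hoffmann-Jørgensen inequality [Ledoux and Talagrand (1991), Chapter 6] states that
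$$(E\|\bar\xi\|_p^k)^{1/k}\le C_k(E\|\bar\xi\|_p+B_1)\quad\text{for every }k\ge1 .$$
So all moments of $(Y-EY)/r$ are bounded, and $Y=EY+o_*(r)$.

*Gaussian approximation.* Let $\xi^G$ be the centered Gaussian field with the covariance of $\xi$. For $p<\infty$ put
$$\Gamma(g,\xi)=(E\|g+\xi^G1_\Omega\|_p^p)^{1/p}.$$
Lemma 3, applied at each point, and Minkowski's inequality give $(EY^p)^{1/p}=\Gamma(g,\xi)+o(r)$. By concentration, $EY=\Gamma(g,\xi)+o(r)$.

For $p=\infty$, let $\mathscr X$ consist of a maximal $1/n$-separated subset of $\Omega$ and a point $x_g$ at which $|g|$ is maximal. By Lemma 1, and since $v_0\gg1/n$, this set has at most $n^C$ points. Put
$$\Gamma(g,\xi)=E\max_{\mathscr X}|g+\xi^G| .$$
The field $\xi$ is bounded by $CT^N$ and is $CT^{N+1}$-Lipschitz. Let $y=\sqrt{\lambda\sigma}$. If $|\xi|>2y$ at a point outside $\Omega$, then $|\xi|>y$ and $V\le2v_0$ on a ball of radius $1/n$. By (9) and (4), this has probability at most $Cn^N\lambda^{-1}(\lambda/y)^{2k}$, which is below $1/n$ for large $k$. Hence $E\sup_{\Omega^c}|\xi|=o(r)$. Since also $E|\xi(x_g)|=O(\sigma)=o(r)$,
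$$EY=E\max_{\mathscr X}|g+\xi|+o(r).$$
We now apply Lindeberg's replacement argument to the smooth maximum
$$\beta^{-1}\log\sum_{x\in\mathscr X,\ \pm}e^{\pm\beta(g+\xi)(x)},$$
a device used, for example, by Chernozhukov, Chetverikov and Kato (2013). It is within $C\beta^{-1}\log n$ of the maximum, and the absolute values of its third derivatives sum to at most $6\beta^2$. Replace the $X_i$ one at a time by Gaussian vectors with the same covariance. The expected maximum changes by at most
$$C\big(\beta^{-1}\log n+\beta^2nB^3(\log n)^{3/2}\big),$$
which is $o(r)$ for $\beta=n^{2/3}$. So $EY=\Gamma(g,\xi)+o(r)$ here too.

Property (a) follows from the symmetry of $\xi^G$, and (b) from Jensen's inequality. Property (c) follows from Lemma 2 if $p<\infty$, and from Lemma 4(b) if $p=\infty$. □

We next estimate $C_p(f)$. Use the last expression in (1) to define $V_g$, and hence $C_p(g)$, for all $g\ge0$. Put
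$$\widehat C=\min\{\log n,\ C_p(|f^*_{n,1}|)\}.$$
The kernel $|z|^{-1}$ is integrable on the unit ball, and outside it belongs to every $L_k$ with $k>N$. Since $p/2>N$, Young's inequality gives $\|V_g\|_{p/2}\le C(\|g\|_{p/2}+\|g\|_{p_1})$ for some $p_1>1$. Apply this to $g=|f^*_{n,1}-f|$. By Theorem 2, $E|\widehat C-C_p(f)|\le n^{-c}$. Because of the truncation, all moments of $\widehat C-C_p(f)$ tend to zero.

For $1\le j\le J$, take a filter $0\le\mu_j\le1$ equal to 1 for $|t|\le j/J$ and to 0 for $|t|\ge(j+1)/J$. Define
$$\Delta_{jk}=\big\|\operatorname{soft}_\lambda(F_{\mu_k}-F_{\mu_j}+F'_{\mu_j})\big\|_p,$$
$$\hat\jmath=\min\big\{j:\ \Delta_{jk}\le([\mu_k]^{1/2}\widehat C+1/J)\,r\ \text{ for all }k\text{ with }j<k\le J\big\}.$$
The estimator is $\operatorname{soft}_\lambda(F_{\mu_{\hat\jmath}})$.

Let $\ell_j=\|\operatorname{soft}_\lambda(F_{\mu_j})-f\|_p$. By (10),
$$\ell_j=\|\operatorname{soft}_\lambda(F_{\mu_j}-f)\|_p+o(r).$$
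Put $\tau=\gamma_0/\gamma$ and $j_*=\lceil J\tau\rceil$. For $j\ge j_*$, the spectrum of $f-f_{\mu_j}$ lies in $\{|\omega|\ge\log n/(2\gamma)\}$. As in (3), $\|f-f_{\mu_j}\|_p=o(r)$, uniformly in $\gamma\ge\gamma_0$. For $j<k$ we also have $[\mu_k-\mu_j]+[\mu_j]\le[\mu_k]$.

Lemma 8 and (6) now give three bounds. The first uses (a) and (b) with $g=f_{\mu_j}-f$, and the other two use (c):
$$\begin{aligned}\ell_j&\le\Delta_{jj_*}+o_*(r)&&(j<j_*),\\ \ell_j&\le[\mu_j]^{1/2}C_p(f)\,r+o_*(r)&&(j\ge j_*),\\ \Delta_{j_*k}&\le[\mu_k]^{1/2}C_p(f)\,r+o_*(r)&&(k>j_*).\end{aligned}$$
The third shows that $P(\hat\jmath>j_*)\to0$. By the second, this event contributes $o(r)$ to the risk. On the event $\hat\jmath\le j_*$ we use the first two bounds and the definition of $\hat\jmath$. Altogether, the risk is at most
$$\big((\tau+2/J)^{N-1/2}C_p(f)+1/J+o(1)\big)\,r .$$
The rate $r_n(p)$ corresponding to $\gamma$ is $\tau^{N-1/2}r$.

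For each integer $i$, take $\gamma_0=1/i$ and $J$ large. There is then an $n_i$ such that the supremum in Theorem 4(i) is at most $1/i$ for all $n\ge n_i$, $\gamma\in[1/i,i]$ and $L\le i$. Choose the $n_i$ increasing, and use the $i$th estimator for $n_i\le n<n_{i+1}$. This defines $\tilde f_n$.

*Proof of* (ii). The argument is in the spirit of the constrained risk inequality of Brown and Low (1996). Efromovich (1998) showed a loss of the sharp constant for direct observations. Here $T$ and $\sigma$ are computed with $\gamma$. Take $f_0=q$ and $\psi=\psi_n(q,x)$.

Choose $1<\tau'<\tau<\gamma/\gamma'$. Construct $h=h_x$ from a fixed minorant with $V^b(x)>0$ and a fixed filter supported in $\{\tau'<|t|<\tau\}$. Then
$$h(x)\ge c\psi,\qquad|h|\le C\sigma q,\qquad\|h\|_{(\gamma')}^2\le C\sigma^2n^{\tau\gamma'/\gamma}\to0 .$$
Fix $t>0$, and choose $\varepsilon>0$ with $\sqrt{8\varepsilon}\,e^{t^2}\le1/4$. Let $F=F_m(x)$, where the filter $0\le m\le1$ equals 1 on $[-1,1]$, is supported in $(-\tau',\tau')$ and has $[m]<1+\varepsilon$.

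Lemma 7 gives priors $\Pi_n$ under which every estimator of $f(x)$ has quadratic Bayes risk at least $(1-\varepsilon)\psi^2$. Both $\bar f_n(x)$ and $F$ have Bayes risk at most $(1+\varepsilon)\psi^2$, the first by hypothesis and the second by (3) and Lemma 2. Applying the lower bound to their average and using the parallelogram identity, we get
$$\int E_f(\bar f_n(x)-F)^2\,\Pi_n(df)\le8\varepsilon\psi^2 .$$

Now draw $f$ from $\Pi_n$, but draw the sample under $f+th$. This density belongs to $\mathscr A^N_{\gamma'}(L,\alpha_n)$. By Lemma 6, the likelihood ratio with respect to sampling under $f$ has second moment at most $e^{2t^2}$. By the Cauchy–Schwarz inequality, the event $|\bar f_n(x)-F|>\psi$ now has probability at most $\sqrt{8\varepsilon}\,e^{t^2}\le1/4$.

The mean of $F$ has not changed, by (2) and the choice of the spectrum of $h$. The density of one observation has been multiplied by $1+o(1)$. Hence $E(F-f(x))^2\le2\psi^2$, and $|F-f(x)|>4\psi$ has probability at most $1/8$. Therefore, with probability at least $1/2$,
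$$|\bar f_n(x)-f(x)-th(x)|\ge(ct-5)\psi .$$
Since $\psi_n(f+th,x)\sim\psi$ and $t$ is arbitrary, the normalized maximal risk tends to infinity. □
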